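\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,mathtools,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\title{A short proof of the maximal input entropy theorem\\ for binary two-deletion and two-insertion channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For uniformly distributed binary inputs, Ma and Zhang proved that the two alternating words are the only received words of maximal input entropy after two deletions, and also after two insertions when the received length is at least five. We give a shorter proof of their theorem, including the maximal values and the exceptional insertion lengths. One elementary inequality, on merging groups of error patterns, handles both channels. The proof needs neither an exact run formula for the entropy of a general word nor a computer search.
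\end{abstract}

\section{Introduction}
We give a short proof of the classification of the received binary words that leave the most uncertainty about a uniform input after two deletions or two insertions. This uncertainty is reduced whenever several error patterns point to the same input. Listing all such coincidences is delicate, but the extremal problem requires the full list only for the alternating word.

The question goes back to work of Atashpendar, Roscoe and Ryan~\cite{ARR} on information leakage. Atashpendar et al.~\cite{ABC} studied the minimum for one and two deletions and left open the conjecture that alternating words give the maximum. Singhvi, Sabary, Bar-Lev and Yaakobi~\cite{SSBY} found the extrema for one error, gave two-error entropy formulas in terms of runs and alternating segments, and asked for the two-error maximizers. Ma and Zhang~\cite{MZ} found them. For deletions they establish an exact entropy formula for every word, using a first-symbol recurrence and a table of joint embedding counts, and then optimize that formula. For insertions they combine two bounds, according to the number of runs, from length nine onward, and enumerate all words of length at most eight.

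Our proof estimates two kinds of coincidence separately. An error can move inside a run, and a pair of adjacent errors can move along an alternating segment. These motions interact, which is what complicates the exact formulas. Lemma~\ref{lem:merge} shows that in a lower bound their contributions may simply be added. For each channel it then remains to compare two terms: long runs increase the first contribution by more than they can decrease the second. For insertions a single estimate covers every length from six onward. At lengths four and five it leaves three words, up to symmetry, to be checked by hand.

Several ingredients come from earlier work. Both kinds of coincidence appear in~\cite[Theorems 3 and 4]{SSBY}. Grouping error patterns, sliding adjacent pairs and applying Jensen's inequality are the tools of~\cite[Section 4.1]{MZ}, and the convexity estimates in Lemma~\ref{lem:gain} are adapted from~\cite[Section 3.2]{MZ}. The step added here is Lemma~\ref{lem:merge}, together with the choices of groups and patterns to which it is applied. We do not treat the higher-radius results of~\cite{MZ}.

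As in~\cite{MZ}, the letter $n$ denotes the length of the received word, and $\log$ means $\log_2$.

\section{Masks, merging and the main theorem}
The two-deletion channel erases a uniformly chosen pair of positions from an input of length $n+2$. The two-insertion channel chooses two of the $n$ output positions uniformly, fills them with independent fair bits, and writes an input of length $n-2$ in the others. In both cases the input is a uniform binary word. Let $H_D(y)$ and $H_I(y)$ be the entropies of the input given the received word $y=y_1\cdots y_n$.

A \emph{mask} is one way of explaining $y$.
\begin{itemize}
\item For deletions, it is a word $x$ of length $n+2$ with two marked positions whose erasure leaves $y$. Its \emph{input} is $x$. There are $Z_D=4\binom{n+2}2$ masks, since the marked positions and their bits can be chosen freely.
\item For insertions, it is a pair of marked positions of $y$. Its \emph{input} is the word left by erasing them. There are $Z_I=\binom n2$ masks.
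\end{itemize}
In either channel, let $e_x$ be the number of masks with input $x$, and put
\[
 \Phi(y)=\sum_x f(e_x),\qquad f(t)=t\log t,\quad f(0)=0.
\]
We attach the subscript $D$ or $I$ when the channel matters. Reversal and complementation of $y$ preserve $\Phi$. A bar denotes complementation, and $A_n$ is the word $0101\cdots$ of length $n$.

\begin{lemma}\label{lem:entropy}
In either channel, $H(y)=\log Z-\Phi(y)/Z$.
\end{lemma}
\begin{proof}
The probability of receiving $y$ from $x$ is $e_x/\binom{n+2}2$ for deletions and $e_x/\bigl(4\binom n2\bigr)$ for insertions. Since the prior is uniform, the posterior is proportional to $e_x$, so it equals $e_x/Z$. Its entropy is as stated.
\end{proof}

Thus maximizing $H$ is the same as minimizing $\Phi$. We prove the following result.

\begin{theorem}[Ma and Zhang {\cite[Theorem 2.2]{MZ}}]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For $n\ge1$, the maximum of $H_D$ on $\{0,1\}^n$ is attained exactly at $A_n$ and $\overline{A_n}$, and equals
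\[
 \log\left(4\binom{n+2}2\right)-\frac{4n^2+3n\log3+(n+1)\log(n+1)}{4\binom{n+2}2}.
\]
\item[(b)] For $n\ge5$, the maximum of $H_I$ on $\{0,1\}^n$ is attained exactly at $A_n$ and $\overline{A_n}$, and equals
\[
 \log\binom n2-\frac{(n-1)\log(n-1)}{\binom n2}.
\]
For $n=2,3,4$ the maximizers of $H_I$ are, respectively, all words, the six nonconstant words, and the pair $0110,1001$. The maxima are $0$, $\log3-2/3$ and $\log6-2/3$.
\end{enumerate}
\end{theorem}

Both parts rest on the next lemma. A \emph{grouping} is a partition of the masks into nonempty groups, such that masks in the same group have the same input. Different groups may share an input. The \emph{weight} of a grouping is
\[
 W=\sum_{\text{groups }G}f(|G|)=\sum_{\text{masks }\mu}\log|G(\mu)|,
\]
where $G(\mu)$ is the group containing $\mu$.

\begin{lemma}[Merging]\label{lem:merge}
Take a grouping of weight $W$, and select $m\ge1$ masks from $m$ different groups. If the selected masks have at most $c$ different inputs, then
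\[
 \Phi(y)\ge W+f(m)-m\log c.
\]
\end{lemma}
\begin{proof}
Fix $x$ with $e_x>0$, and let $g_1,\ldots,g_s$ be the sizes of the groups with input $x$. Then
\[
 f(e_x)-\sum_{i=1}^s f(g_i)=\sum_{i=1}^s g_i\log\frac{e_x}{g_i}
 \ge\sum_{i=1}^s\log\frac{e_x}{g_i}\ge s\log s,
\]
where the last step is the AM--GM inequality $\prod_i(g_i/e_x)\le s^{-s}$. The number $m_x$ of selected masks with input $x$ is at most $s$. Summing over $x$ therefore gives $\Phi(y)-W\ge\sum_x f(m_x)$. The $m_x$ add up to $m$ and at most $c$ of them are nonzero, so by Jensen's inequality this sum is at least $m\log(m/c)$.
\end{proof}

\section{The comparison for two deletions}
\subsection{Grouping masks by runs}
Put two masks in the same group when they have the same input $x$ and the same number of marks in each run of $x$. Moving marks inside their runs does not change the word left by erasing them. Hence a group has size $\binom\rho2$ if both marks lie in a run of length $\rho$, and size $\rho\rho'$ if they lie in different runs of lengths $\rho$ and $\rho'$.

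\begin{lemma}\label{lem:weight}
If $y$ has run lengths $r_1,\ldots,r_R$, this grouping has weight $W=\sum_jK(r_j)$, where
\[
 K(r)=f\!\left(\binom{r+2}2\right)+2(n+1-r)f(r+1)+2\sum_{t=1}^{r-1}f(t+1).
\]
\end{lemma}
\begin{proof}
Suppose both marks lie in one run of $x$. If they fill that run, the group has size one and contributes nothing. Otherwise they lengthen a run of $y$. Each run of $y$, of length $r$, gives one such group, of size $\binom{r+2}2$. This is the first term.

When the marks lie in different runs, split $\log(\rho\rho')$ by charging each mark the logarithm of the length of its run. To add up the charges, first insert the other mark into $y$, in one of $2(n+1)$ ways, and call the result $z$. Then insert the mark being charged. Its charge is nonzero only when it lengthens an unmarked run of $z$. Such a run, of length $t$, can be lengthened in $t+1$ ways, for a total charge of $f(t+1)$.

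The unmarked runs of $z$ are the runs of $y$ left intact and the two pieces of a run that was split. Fix a run of $y$ of length $r$. Of the $2(n+1)$ first insertions, $r+1$ join this run, one splits it into pieces of lengths $t$ and $r-t$ for each $1\le t\le r-1$, and the remaining $2(n+1-r)$ leave it intact. This gives the other two terms.
\end{proof}

Note that $K(1)=f(3)+4n$. Each further symbol of a run contributes more.

\begin{lemma}\label{lem:gain}
For $2\le r\le n$ we have $K(r)-K(r-1)>K(1)+n+1$.
\end{lemma}
\begin{proof}
Subtraction gives
\[
 K(r)-K(r-1)=\left[f\!\left(\binom{r+2}2\right)-f\!\left(\binom{r+1}2\right)\right]
 +2(n+1-r)\bigl[f(r+1)-f(r)\bigr].
\]
From $2^9<27^2<2^{10}$ we get $9/2<f(3)<5$, that is, $f(3)-f(2)>5/2$ and $f(4)-f(3)>3$. By convexity the second bracket exceeds $5/2$. The first bracket is the increase of $f$ over an interval of length $r+1$ that starts at $\binom{r+1}2\ge r+1$. By convexity again, it is at least
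\[
 f(2r+2)-f(r+1)=f(r+1)+2(r+1)\ge f(3)+3(r-2)+2(r+1).
\]
Hence $K(r)-K(r-1)>f(3)+5r-4+5(n+1-r)=K(1)+n+1$.
\end{proof}

\subsection{The alternating value and the strict inequality}
Set $y_0=\overline{y_1}$ and $y_{n+1}=\overline{y_n}$.

First let $y=A_n$. Given a mask with input $x$, consider the padded word $y_0xy_{n+1}$, of length $n+4$. Its $n+2$ unmarked symbols alternate, so they lie in different runs. The end symbols fix the parity of the number of runs, which is therefore $n+2$ or $n+4$. In the first case every run has exactly one unmarked symbol, so all masks with input $x$ form a single group. In the second case $x=A_{n+2}$. Its masks are the $n+1$ adjacent pairs, since erasing any other pair leaves equal neighbors in the padded word, and each of these masks is a group by itself. Thus
\begin{equation}\label{eq:altD}
 \Phi_D(A_n)=nK(1)+f(n+1)=4n^2+3n\log3+(n+1)\log(n+1).
\end{equation}

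Now let $y$ be nonalternating, and let $d=\sum_j(r_j-1)\ge1$ be its number of pairs of equal neighbors. Lemmas~\ref{lem:weight} and~\ref{lem:gain} give $W>nK(1)+(n+1)d$. Select the $n+1$ masks
\[
 \mu_i=y_1\cdots y_i\,[\,\overline{y_i}\,y_i\,]\,y_{i+1}\cdots y_n\qquad(0\le i\le n),
\]
where the brackets enclose the marks. In each of them the marks are adjacent and straddle a boundary between two runs. A group contains at most one mask of this kind, so the $\mu_i$ lie in different groups. If $y_{i-1}\ne y_i$, then $\mu_{i-1}$ and $\mu_i$ have the same input, because both replace $y_i$ by $y_i\overline{y_i}y_i$. The selected masks therefore have at most $d+1\le2^d$ inputs, and Lemma~\ref{lem:merge} gives
\[
 \Phi_D(y)\ge W+f(n+1)-(n+1)d>nK(1)+f(n+1)=\Phi_D(A_n).
\]
With~\eqref{eq:altD} and Lemma~\ref{lem:entropy}, this proves Theorem~\ref{thm:main}(a).

\section{The comparison for two insertions}
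\subsection{The alternating value and a grouping by dominoes}
First let $y=A_n$, and pad it with $y_0$ and $y_{n+1}$ as before. The $n-1$ adjacent masks $\{i,i+1\}$ all have input $A_{n-2}$ and leave the padded word alternating. A mask $\{i,j\}$ with $j\ge i+2$ leaves exactly two pairs of equal neighbors in the padded word. They start at places $i-1$ and $j-2$, counted from zero, so the input determines this mask. Thus
\begin{equation}\label{eq:altI}
 \Phi_I(A_n)=f(n-1).
\end{equation}

Now let $y$ have $q\ge1$ \emph{long} runs, meaning runs of length at least two. In each long run, tie two adjacent positions into a block, called a \emph{domino}. Every other position is a block by itself. Put two masks in the same group when they meet the same blocks; they then have the same input. A mask equal to a domino is alone in its group. For any other mask $\mu$, the number $\log|G(\mu)|$ counts the marks of $\mu$ that lie in dominoes. Each of the $2q$ domino positions belongs to $n-2$ such masks, so $W=2q(n-2)$.

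Select the $n-1$ adjacent masks, and let $c$ be their number of different inputs. Each is a domino or straddles the boundary between two consecutive blocks, so they lie in different groups. Lemma~\ref{lem:merge} and~\eqref{eq:altI} give
\begin{equation}\label{eq:gap}
 \Phi_I(y)-\Phi_I(A_n)\ge2q(n-2)-(n-1)\log c.
\end{equation}
For $1<i<n$, the masks $\{i-1,i\}$ and $\{i,i+1\}$ have the same input unless $y_{i-1}\ne y_{i+1}$. In that case $y_i$ equals exactly one of its neighbors, so $i$ is an endpoint of a long run. Hence $c\le2q+1$, and $c\le2q$ if a long run touches an end of $y$.

\subsection{The strict inequality and the short words}
For $n\ge6$ the right side of~\eqref{eq:gap} is positive. Indeed, $c\le2q+1\le3^q$, and $2^8>3^5$ gives
\[
 \frac{2(n-2)}{n-1}\ge\frac85>\log3.
\]

For $n=4,5$ we have $2(n-2)>n-1$, so the right side of~\eqref{eq:gap} is positive whenever $c\le2^q$. Since $c\le n-1\le4$, only the case $q=1$, $c=3$ remains. Then $y$ has one long run, and this run touches neither end. Up to reversal and complementation there are three such words.
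\begin{center}
\begin{tabular}{lllll}
\toprule
$y$&inputs $x$&multiplicities $e_x$&$\Phi_I(y)$&$\Phi_I(A_n)$\\
\midrule
$0110$&$01,10,00,11$&$2,2,1,1$&$4$&$3\log3$\\
$01110$&$011,010,110,111$&$3,3,3,1$&$9\log3$&$8$\\
$01101$&$011,010,101,001,110,111$&$3,2,2,1,1,1$&$4+3\log3$&$8$\\
\bottomrule
\end{tabular}
\end{center}
Because $3\log3>4$, the minimizers of $\Phi_I$ are $0110$ and $1001$ at length four, and the two alternating words at length five.

For $n=3$ the input is a single bit, so $\Phi_I$ equals $f(2)=2$ on nonconstant words and $f(3)>2$ on constant words. For $n=2$ there is only one mask, and the entropy is zero. Lemma~\ref{lem:entropy} converts these minima of $\Phi_I$ into the values in Theorem~\ref{thm:main}(b), which completes the proof.\qed

\end{document}
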